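# The price of the matrix $l_1$ norm in latent variable graphical models

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Ren and Zhou (2012) gave a short and instructive analysis of the latent variable graphical model of Chandrasekaran, Parrilo and Willsky (2012). One observes $n$ independent copies of $X\sim N_p(0,\Sigma^*)$, whose concentration matrix is $\Omega^*=(\Sigma^*)^{-1}=S^*-L^*$. The matrix $S^*$ describes the graph given the latent variables. The matrix $L^*\succeq0$ is the effect of marginalizing over them, and its rank is their number.

Let $\|\cdot\|_\infty$ denote the largest absolute entry, $\|\cdot\|_{1\to1}$ the largest absolute row sum, $\|\cdot\|$ the spectral norm and $|\cdot|$ the Euclidean norm. Put $\lambda=\sqrt{(\log p)/n}$. The entrywise bound of Ren and Zhou does not use the degree of the graph, and it needs incoherence only through bounds on the size of $L^*$. This suggests the uniformity class

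$$
\mathcal G(M_p)=\Big\{(S,L):\ L\succeq0,\ \ M^{-1}I\preceq S-L\preceq MI,\ \ \|S\|_{1\to1}\vee\|L\|_{1\to1}\le M_p,\ \ \|L\|_\infty\le\lambda\Big\},
$$

where $M>1$ is fixed and $M_p\ge1$ may grow. For bounded $M_p$, the minimax rate for $\|\hat S-S^*\|_\infty$ is $\lambda$. We ask how the rate depends on $M_p$. The closest results are the following.

1. Ren and Zhou obtain $M_p^2\lambda$ with a version of the CLIME estimator of Cai, Liu and Luo (2011). They point to $M_p\lambda$ as the optimal order for sign recovery.
2. The order $M_p\lambda$ is attained in Cai, Liu and Zhou (2016). It also follows from Theorem 3 of Ren, Sun, Zhang and Zhou (2015), with effective sparsity $s\asymp M_p/\lambda$.
3. The corresponding lower bound $(s\log p)/n$ of Ren, Sun, Zhang and Zhou assumes $p\ge s^\nu$ with $\nu>2$, which here means roughly $p\gg nM_p^2$. The regression lower bounds of Cai and Guo (2017) and Javanmard and Montanari (2018) have the same restriction.

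However, for $p\le n/2$ a rescaled inverse sample covariance matrix attains $\lambda$ whatever $M_p$ is. To our knowledge the rate was unknown for $n\ll p\ll nM_p^2$. We show that if $p$ is a power of $n$ greater than one, then up to a factor $n^{o(1)}$ the minimax rate is

$$
\min\Big\{\frac{M_p}{\sqrt n},\ \ \frac{\sqrt p}{n}+\frac{\sqrt p\,M_p^{3/2}}{n^{5/4}}\Big\}.\tag{1}
$$

On this scale, linear dependence is optimal for every $M_p$ if and only if $p\ge n^{4/3}$. For smaller $p$ there are four regimes.

| Range of $M_p$ | Minimax rate |
|---|---|
| $1\ll M_p\le\sqrt{p/n}$ | $M_p/\sqrt n$ |
| $\sqrt{p/n}\le M_p\le n^{1/6}$ | $\sqrt p/n$ |
| $n^{1/6}\le M_p\le n^{3/2}/p$ | $\sqrt p\,M_p^{3/2}/n^{5/4}$ |
| $n^{3/2}/p\le M_p\ll\sqrt n$ | $M_p/\sqrt n$ |

The upper bound is new in the two middle regimes. The lower bound is new in the last two, where it comes from a bounded number of latent variables whose effect on every entry is far below the noise level.

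The estimator starts from the pairwise regressions of Ren, Sun, Zhang and Zhou. It replaces their residual sum of squares by a quadratic form chosen from the design, in the spirit of Rao (1971). As in Javanmard and Montanari (2014), the unknown covariance is used only to prove that a program is feasible.

The lower bound uses moment matching [see Cai and Low (2011)]. Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown design covariance can conceal the size of a dense regression vector. To treat sparse vectors we also use the Gaussian conditioning technique of Bayati and Montanari (2011) and a conditional second moment argument modeled on Bolthausen (2019).

## 2. Minimax estimation of the sparse component

In this section we give a procedure that attains (1) up to logarithmic factors, and then show that the exponent cannot be improved.

### 2.1. Estimation procedure for $S^*$

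Put

$$
\rho=M_p\lambda,\qquad s=\lceil M_p/\lambda\rceil,\qquad \mathcal K=\{v\in\mathbb R^{p-2}:|v|\le1,\ \|v\|_1\le\sqrt s\}.
$$

Split the sample into two halves of size $n_0=\lfloor n/2\rfloor$. Fix a pair $A=\{i,j\}$. In either half the data satisfy

$$
\mathbf X_A=\mathbf Z\beta+\varepsilon,\qquad \mathbf Z=\mathbf X_{A^c},\qquad \beta=-\Omega^*_{A^cA}\Theta,\qquad \Theta=(\Omega^*_{AA})^{-1},
$$

where $\varepsilon$ is independent of $\mathbf Z$ and has independent $N(0,\Theta)$ rows. Both columns of $\beta$ have $l_1$ norm at most $4MM_p$. Let $\hat\beta$ be the least squares estimator under this constraint, computed from the first half.

On the second half, let $B$ be the symmetric $n_0\times n_0$ matrix of smallest Frobenius norm such that

$$
\operatorname{tr}B=1,\qquad \|B\|\le C_1\sqrt{p/n^3},\qquad \sup_{v\in\mathcal K}|v^T\mathbf Z^TB\mathbf Zv|\le C_1\sqrt{p\rho/n},\tag{2}
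$$

where $C_1$ is a large constant. If (2) is infeasible, or if $\rho\le\sqrt{p/n}\,(\lambda+\rho^{3/2})$, take $B=I/n_0$ instead. Define

$$
\hat\Theta=(\mathbf X_A-\mathbf Z\hat\beta)^TB(\mathbf X_A-\mathbf Z\hat\beta).
$$

Truncate the eigenvalues of $\hat\Theta$ to $[1/M,M]$ and invert it. The off-diagonal entry of the inverse is $\hat s_{ij}$. We read $\hat s_{ii}$ from any one pair containing $i$.

**Theorem 1.** *There are constants $c_0,C_1,C$, depending only on $M$, with the following property. If $p\ge n$, $\rho\le c_0$ and $(S^*,L^*)\in\mathcal G(M_p)$, then with probability at least $1-Cp^{-6}$,*

$$
\|\hat S-S^*\|_\infty\le C\min\Big\{\rho,\ \sqrt{p/n}\,\big(\lambda+\rho^{3/2}\big)\Big\}.\tag{3}
$$

*A bound of the same order holds in expectation.*

*Proof.* Each event below fails with probability at most $Cp^{-8}$, so a union bound covers all pairs.

The set $\mathcal K$ lies in twice the convex hull of the $s$-sparse unit vectors [Plan and Vershynin (2013), Lemma 3.1]. Taking $1/4$-nets on all supports of size $2s$ gives a set $\mathcal N$ of at most $(9p)^{2s}\le e^{Cn\rho}$ unit vectors such that

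$$
\sup_{v\in\mathcal K}|v^TQv|\le8\max_{v\in\mathcal N}|v^TQv|\qquad\text{for all symmetric }Q.\tag{4}
$$

Let $\Gamma=\Sigma^*_{A^cA^c}$. By (4) and chi-square concentration, in both halves

$$
\sup_{v\in\mathcal K}\big||\mathbf Zv|^2/n_0-v^T\Gamma v\big|\le C\sqrt\rho.\tag{5}
$$

Let $d_l=\hat\beta_l-\beta_l$ for $l\in A$. Then $\|d_l\|_1\le8MM_p\le8M\sqrt{\rho s}$, and in the first half

$$
|\mathbf Zd_l|^2\le2\|d_l\|_1\|\mathbf Z^T\varepsilon_l\|_\infty\le Cn\rho .
$$

If $|d_l|\ge8M\sqrt\rho$, then $d_l/|d_l|\in\mathcal K$, and (5) gives $|d_l|^2\le C\rho$. In either case,

$$
d_l\in C\sqrt\rho\,\mathcal K.\tag{6}
$$

Next we show that (2) is feasible. In the second half write $\mathbf Z=G\Gamma^{1/2}$ with $G$ standard Gaussian, and set

$$
B_0=\frac1{n_0}I-\frac1{n_0^2}\Big(GG^T-\frac{\operatorname{tr}GG^T}{n_0}I\Big).
$$

Its trace is one. The standard bound $\|GG^T-(p-2)I\|\le C\sqrt{pn}$ gives the second constraint.

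For a fixed $v$, the vector $g=\mathbf Zv/|\Gamma^{1/2}v|$ is standard Gaussian. Moreover $GG^T=gg^T+G'G'^T$, where $G'$ is an independent $n_0\times(p-3)$ standard Gaussian matrix. Hence

$$
g^TB_0g=\frac{|g|^2}{n_0^2}\Big\{\big(n_0-|g|^2\big)+\Big(\frac{\operatorname{tr}GG^T}{n_0}-\frac{|G'^Tg|^2}{|g|^2}\Big)\Big\}.
$$

The last ratio is $\chi^2_{p-3}$. Therefore $|g^TB_0g|\le C\sqrt{px}/n$ with probability at least $1-Ce^{-x}$, for $1\le x\le n$. Taking $x$ to be a large multiple of $n\rho$ and using (4) gives the third constraint.

For $k,l\in A$ we now expand

$$
\hat\Theta_{kl}-\Theta_{kl}=(\varepsilon_k^TB\varepsilon_l-\Theta_{kl})-\varepsilon_k^TB\mathbf Zd_l-\varepsilon_l^TB\mathbf Zd_k+d_k^T\mathbf Z^TB\mathbf Zd_l .
$$

Here $\varepsilon$ is independent of $(B,\mathbf Z,d_k,d_l)$. The first term is centered because $\operatorname{tr}B=1$, and the Hanson–Wright inequality bounds it by $C\|B\|\sqrt{n\log p}$. The next two terms are conditionally Gaussian and obey the same bound, since $|\mathbf Zd_l|\le C\sqrt n$.

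If $B$ satisfies (2), these three terms are at most $C\sqrt{p/n}\,\lambda$. The last term is at most $C\rho\sqrt{p\rho/n}$, by (6) and polarization. If $B=I/n_0$, the corresponding bounds are $C\lambda$ and $C\rho$.

Truncation and inversion change the error by a constant factor. Passing from $\Omega^*$ to $S^*$ adds at most $\lambda$. This proves (3). The error is always bounded by a constant, which gives the statement in expectation. $\square$

**Remark 1.** Thresholding $\hat S$ at the right-hand side of (3) selects no false edge and recovers the sign of every entry larger than twice that level. If $p\asymp n$ and $M_p\le(n/\log p)^{1/6}$, the level is of order $\lambda$, so the growth of $M_p$ costs nothing. If $\|L^*\|_\infty$ exceeds $\lambda$, it is simply added to (3).

**Remark 2.** The matrix $B_0$ gives essentially the variance estimator of Dicker (2014) for known $\Gamma$. Our procedure never estimates $\Gamma$, because the properties of $B_0$ that matter can be expressed through $\mathbf Z$ alone.

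### 2.2. Lower bound for estimating $S^*$

Suppose that

$$
M_p=n^{a+o(1)},\qquad p=n^{b+o(1)},\qquad 0<a<\tfrac12,\qquad b>1.\tag{7}
$$

The exponent of (1) is

$$
e(a,b)=\min\Big\{a-\frac12,\ \max\Big(\frac b2-1,\ \frac b2+\frac{3a}2-\frac54\Big)\Big\}.
$$

**Theorem 2.** *Under (7), for every $\delta>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat s}\ \sup_{\mathcal G(M_p)}\mathbb P\big(|\hat s-s^*_{12}|\ge n^{e(a,b)-\delta}\big)\ge\frac12 .
$$

*This remains true if $S^*$ has at most $Cn^{a+1/2}$ nonzero entries per row and $\operatorname{rank}(L^*)\le C$, for a suitable $C=C(a,b,\delta)$. Hence, by Theorem 1,*

$$
\inf_{\hat S}\sup_{\mathcal G(M_p)}\mathbb E\|\hat S-S^*\|_\infty=n^{e(a,b)+o(1)}.
$$

*Proof.* Fix $0<\delta<a$ and put $\epsilon=n^{-\delta}$. We prove the claim with $4\delta$ in place of $\delta$. Constants may depend on $a,b,\delta$. We call the dimension $p+2$, which does not affect (7).

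Let $Y,Y'$ be independent standard normal variables. Given them, let $Z\sim N_p(Y\Gamma\beta,\Gamma)$. Set $X=((Y+Y')/\sqrt2,\,(Y-Y')/\sqrt2,\,Z)$. The concentration matrix of $(Y,Z)$ is

$$
\begin{pmatrix}1+\beta^T\Gamma\beta&-\beta^T\\-\beta&\Gamma^{-1}\end{pmatrix}.\tag{8}
$$

In our constructions $\beta^T\Gamma\beta=|\beta|^2$, and $L^*$ is supported on the block of $Z$. Thus $s_{12}^*=|\beta|^2/2$. By Le Cam's method, it suffices to find two priors on $(\beta,\Gamma)$ with two properties.

- With probability tending to one, the parameter lies in the class, and the values of $|\beta|^2$ under the two priors are separated by at least $n^{e(a,b)-3\delta-o(1)}$.
- The total variation distance between the two marginal laws of the sample tends to zero.

For $a\le1/6$ a classical construction is enough [see Ingster, Tsybakov and Verzelen (2010)]. Let $\Gamma=I$, $L^*=0$ and $s=\min(\sqrt p,n^{a+1/2})$. Under the first prior $\beta=0$. Under the second, the $\beta_i$ are independent, equal to each of $\pm\epsilon/\sqrt n$ with probability $s/(2p)$, and zero otherwise. Then $\|\beta\|_1=o_P(M_p)$ and $|\beta|^2=(1+o_P(1))\epsilon^2s/n$. Given the vector $\mathbf Y$ of observations of $Y$, the chi-square divergence is

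$$
\Big[1+\frac{s^2}{p^2}\big\{\cosh(\epsilon^2|\mathbf Y|^2/n)-1\big\}\Big]^p-1=o_P(1),
$$

which settles this case.

From now on $a>1/6$. We construct two priors that agree in many moments. We then expose the sample covariance matrix in finitely many directions, chosen adaptively. The matched moments control the exposed part, and the remainder is shown to be indistinguishable from noise.

*Step 1: the priors.* Set

$$
s=n^{a+1/2},\qquad k=n\log n,\qquad h^2=n^{-\delta}\min\big(1,\sqrt{ps}/n\big).
$$

Let $K$ be a constant, to be fixed in Step 3. For $g=(g_1,g_2,g_3)\in\{1,\dots,K+1\}^3$ put

$$
\epsilon_g=g_1\epsilon,\qquad y_g=g_2h^2,\qquad z_g=\frac{g_3}{\log n},\qquad H_g=\begin{pmatrix}0&\sqrt{y_g}\\ \sqrt{y_g}&z_g\end{pmatrix}.
$$

Let $H$ be block diagonal with blocks $H_g$. We call its indices $\alpha=(g,1)$ *short* and $\alpha=(g,2)$ *long*. The two priors differ only in weights $\nu_g=\nu_g^\pm=1+o(1)$, chosen in Step 2. Put $k_{(g,1)}=\nu_gs$ and $k_{(g,2)}=\nu_gk$.

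Give the coordinates of $Z$ independent labels $\sigma_1,\dots,\sigma_p$. A label equals each of $(\alpha,+)$ and $(\alpha,-)$ with probability $k_\alpha/(2p)$, and equals $0$ otherwise. Define functions of the label by

$$
w_\alpha(\alpha,\pm)=\pm\sqrt{p/k_\alpha},\qquad f_*(g,1,\pm)=\pm\epsilon_g,
$$

with value zero elsewhere. The vector $w=(w_\alpha)$ satisfies $\mathbb Ew=0$ and $\mathbb Eww^T=I$. Let $W$ have rows $w(\sigma_i)^T/\sqrt p$, and set

$$
\Gamma=I+WHW^T,\qquad \beta_i=f_*(\sigma_i)/\sqrt n .
$$

Since $H$ vanishes on pairs of short indices, $\beta^T\Gamma\beta=|\beta|^2$.

Let $N_\alpha$ count the labels $(\alpha,\pm)$. With probability tending to one, $1/2\le N_\alpha/k_\alpha\le2$ for all $\alpha$. Off this event the parameter may be defined arbitrarily.

On this event, let $v_g$ and $u_g$ be the columns $(g,1)$ and $(g,2)$ of $W$, normalized to unit length. All these vectors have disjoint supports. In the basis $(v_g,u_g)$, the matrix $\Gamma$ equals $\left(\begin{smallmatrix}1&h'\\h'&1+z'\end{smallmatrix}\right)$ with $h'\asymp h$ and $z'\asymp1/\log n$. Put $\kappa=z'-h'^2\asymp1/\log n$. Inverting each block, and suppressing the dependence of $h'$ and $\kappa$ on $g$, we get

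$$
\Gamma^{-1}=I+\sum_g\frac{h'^2}{\kappa}v_gv_g^T-L^*,\qquad L^*=\sum_g\frac{\kappa}{1+\kappa}\Big(u_g+\frac{h'}\kappa v_g\Big)\Big(u_g+\frac{h'}\kappa v_g\Big)^T .
$$

Thus $L^*\succeq0$ has bounded rank, and $\|L^*\|_\infty\le C/s\le\lambda$. Also $\|L^*\|_{1\to1}\le C\sqrt{k/s}=o(M_p)$, because $a>1/6$. The matrix $S^*=\Omega^*+L^*$ has $O(s)$ nonzero entries per row, and

$$
\|S^*\|_{1\to1}\le C(1+\epsilon s/\sqrt n)=o(M_p).
$$

Finally $\|\Omega^*-I\|\to0$. So the parameter lies in the required class.

*Step 2: moment matching.* For a function $f$ of the label, define $\mathcal Hf=w^TH\,\mathbb E[wf]$. This operator annihilates functions that are even in the sign. If $f$ is odd, with values $(f_1,f_2)$ at $(g,1,+)$ and $(g,2,+)$, then $\mathcal Hf$ is odd with values

$$
\big(\sqrt{y_gk/s}\,f_2,\ \ \sqrt{y_gs/k}\,f_1+z_gf_2\big).
$$

In particular, neither $\mathcal H$ nor $\mu_0=f_*+\mathcal Hf_*$ depends on the weights.

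Call $\mu_0$ a *term* of size one. If $f$ and $f'$ are terms of sizes $l$ and $l'$, then $ff'$ is a term of size $l+l'$, and $\mathcal Hf$ is a term of size $l+1$. Let $\mathcal F_K$ be the span of the constants and the terms of size at most $K$. We choose the weights so that

$$
\mathbb E_+f=\mathbb E_-f\qquad\text{for all }f\in\mathcal F_K.\tag{9}
$$

Let $Q_j(y_g,z_g)$ be the $(1,1)$ entry of $(I+H_g)^2H_g^j$. It is a polynomial in $(y_g,z_g)$, with

$$
Q_0=1+y,\qquad Q_1=y(2+z),\qquad Q_j\equiv yz^{j-2}(1+z)^2\pmod{y^2}\quad(j\ge2).
$$

Consequently the functional

$$
\ell(Q)=h^2\{Q(0,0)-\partial_yQ(0,-1)+\partial_z\partial_yQ(0,-1)\}
$$

satisfies $\ell(Q_j)=0$ for all $j$, while $\ell(1)=h^2$.

By Lagrange interpolation, $\ell(Q)=\sum_{g_2,g_3}c'_{g_2g_3}Q(y_g,z_g)$ whenever $Q$ has degree at most $K$ in each variable, with coefficients $c'_{g_2g_3}=O(\log^Kn)$. Choose constants $c_{g_1}$ such that $\sum_{g_1}c_{g_1}g_1^l=\mathbf 1\{l=2\}$ for $0\le l\le K$. Define

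$$
\nu_g^\pm=1\pm c_{g_1}c'_{g_2g_3}/\log^{K+1}n .
$$

For a term $f$ we have $\mathbb E_\pm f=\sum_g\nu_g^\pm F(g)$, where

$$
F(g)=\frac1{2p}\sum_{\iota\in\{+,-\}}\{sf(g,1,\iota)+kf(g,2,\iota)\}.
$$

If $\mu_0$ occurs $l$ times in $f$, then $F(g)$ is $g_1^l$ times a function of $(g_2,g_3)$. This proves (9) for terms with $l\ne2$. A nonzero term with $l=2$ has the form $\mathcal H^i\mu_0\cdot\mathcal H^j\mu_0$. For it, $F(g)=(s/p)\epsilon_g^2Q_{i+j}(y_g,z_g)$, and (9) follows from $\ell(Q_{i+j})=0$.

On the other hand,

$$
\mathbb E_+|\beta|^2-\mathbb E_-|\beta|^2=\frac{2\epsilon^2h^2s}{n\log^{K+1}n}=n^{e(a,b)-3\delta+o(1)}.
$$

The standard deviation of $|\beta|^2$ is $O(\epsilon^2\sqrt s/n)$. This is negligible, since $h^2\sqrt s\ge n^{a-\delta}$. It remains to bound the total variation distance.

*Step 3: a recursion for one coordinate.* Fix integers $D$ and $J$ such that $\epsilon^D\le p^{-2}$ and $(n/p)^Js\le1$ for large $n$. Under either prior, we define variables

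$$
\xi_j=\mu_j(\sigma)+\zeta_j,\qquad j=0,\dots,m,
$$

where $\sigma$ is one label and the $\zeta_j$ are independent standard normal variables.

Round $0$ consists of $\xi_0$. For $1\le r\le J$, let $\mathcal P_r$ be the space of polynomials of degree at most $D$ in the variables of the earlier rounds, and let $\mathcal P_0=\{0\}$. In round $r$ we extend the orthonormal basis of $\mathcal P_{r-1}$ to one of $\mathcal P_r$, by Gram–Schmidt in $L^2$ of the law of these variables. Each new basis element $\phi_j$ produces one new variable $\xi_j$. Starting from $\bar H_1=H$, its mean $\mu_j$ is given by

$$
\begin{gathered}
\bar x_j=\mathbb E[w\phi_j],\qquad \bar\gamma_j=1+\bar x_j^T\bar H_j\bar x_j,\qquad \theta_j=\sqrt{n/\bar\gamma_j}\,\bar H_j\bar x_j,\\
\mu_j=w^T\theta_j/\sqrt p,\qquad \bar H_{j+1}=\bar H_j-\theta_j\theta_j^T/n .
\end{gathered}\tag{10}
$$

We also write $\mu_0=w^T\theta_0/\sqrt p$. The number $m$ depends only on $D$ and $J$.

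We first show that the recursion contracts. Let $T_r$ be the largest $|\theta_j|$ in round $r$, so that $T_0\le C\epsilon\sqrt s$. Suppose that such a bound holds through round $r$. Then $\sup|\mu_j|\le C\epsilon$ in these rounds.

Let $\psi_r$ be the conditional mean of $w$ given rounds $0,\dots,r$, and put $\psi_{-1}=0$. With $\mathbb E_\sigma$ denoting integration over the label alone,

$$
\psi_r=\frac{\mathbb E_\sigma[w\Lambda_r]}{\mathbb E_\sigma\Lambda_r},\qquad \Lambda_r=\prod_{j\text{ in rounds}\le r}e^{\mu_j\xi_j-\mu_j^2/2}.
$$

Both $\Lambda_r$ and $1/\Lambda_r$ are at most $Ce^{|\xi|}$. Also $|\Lambda_r-\Lambda_{r-1}|\le Ce^{2|\xi|}\sum|\mu_j|$, where the sum is over round $r$. Since $\mathbb E\mu_j^2=|\theta_j|^2/p$, the Cauchy–Schwarz inequality gives $|\psi_r-\psi_{r-1}|\le Ce^{C|\xi|}T_r/\sqrt p$.

The derivatives of $\psi_{r-1}$ of order $D+1$ are at most $C\epsilon^{D+1}e^{C|\xi|}$. Approximating $\psi_{r-1}$ by its Taylor polynomial therefore gives, coordinatewise,

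$$
\operatorname{dist}_{L^2}(\psi_r,\mathcal P_r)\le CT_r/\sqrt p+p^{-2}.\tag{11}
$$

A polynomial $\phi_j$ of round $r+1$ is orthogonal to $\mathcal P_r$, and $\bar x_j=\mathbb E[\psi_r\phi_j]$. So (11) also bounds $|\bar x_j|$, up to a constant. It follows that $\bar H_j=H+O(s/p)$, $\bar\gamma_j=1+o(1)$ and

$$
T_{r+1}\le C\sqrt{n/p}\,T_r+p^{-1}.
$$

This closes the induction and gives $T_J=o(1)$. Let $\bar w=\sum_j\bar x_j\phi_j$ be the projection of $w$ on $\mathcal P_J$. We have proved

$$
\sup|\mu_j|\le C\epsilon,\qquad |\bar x_j|\le C\epsilon\sqrt{s/p},\qquad \mathbb E|\psi_J-\bar w|^2\le1/p.\tag{12}
$$

The moments of $\xi$ tend to those of a standard normal vector, so the $\phi_j$ have bounded coefficients.

We next compare the two priors. The function $f_j=\mathbb E[\phi_j\mid\sigma]$ is a polynomial in $\mu_0,\dots,\mu_{j-1}$. In terms of it, (10) reads

$$
\tilde f_j=\mathcal Hf_j-\frac pn\sum_{1\le l<j}\mathbb E[f_j\mu_l]\,\mu_l,\qquad \bar\gamma_j=1+\mathbb E[f_j\tilde f_j],\qquad \mu_j=\sqrt{\frac n{p\bar\gamma_j}}\,\tilde f_j .
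$$

Every expectation here, and in the Gram–Schmidt procedure, is that of a linear combination of constants and terms. The sizes of these terms are bounded in terms of $D$ and $m$ only. Fix $K$ larger than this bound.

By (9) and induction on $j$, the polynomials $\phi_j$, the numbers $\bar\gamma_j$ and the functions $\mu_j$ are the same under both priors. For $K$ large enough, so are the moments of $\mu=(\mu_0,\dots,\mu_m)$ up to order $D$. Expanding the two densities of $\xi$ in Hermite polynomials, with multi-indices $\mathbf i$ of total order $|\mathbf i|$, we obtain

$$
\mathrm{TV}\big(\mathcal L_+(\xi),\mathcal L_-(\xi)\big)\le\Big\{\sum_{|\mathbf i|>D}\frac{(\mathbb E_+\mu^{\mathbf i}-\mathbb E_-\mu^{\mathbf i})^2}{\mathbf i!}\Big\}^{1/2}\le C\epsilon^{D+1}=o(1/p).\tag{13}
$$

*Step 4: exposing the data.* We use Bartlett's decomposition, which also holds for singular Wishart matrices. Let $V$ be Wishart with $N$ degrees of freedom and covariance $\Sigma$. Let $q$ be a unit vector and $\Pi$ the projection on $q^\perp$. Put

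$$
t=(q^TVq)^{1/2},\qquad \eta=\Pi Vq/t,\qquad \gamma=q^T\Sigma q,\qquad \Sigma'=\Pi(\Sigma-\Sigma qq^T\Sigma/\gamma)\Pi .
$$

Then $t^2\sim\gamma\chi^2_N$ and $\eta\mid t\sim N(t\Pi\Sigma q/\gamma,\Sigma')$. The remainder $\Pi V\Pi-\eta\eta^T$ is independent of $(t,\eta)$. It is Wishart with $N-1$ degrees of freedom and covariance $\Sigma'$.

Given the labels, apply this to the sum of outer products of the observations of $(Y,Z)$, which is a sufficient statistic. First take $q$ to be the direction of $Y$. This yields $t_0$, a vector $\Xi_0\sim N(t_0\Gamma\beta,\Gamma)$, and a remainder with covariance $\Gamma$.

For $j=1,\dots,m$, define $\Phi_j\in\mathbb R^p$ by

$$
\Phi_{ji}=\phi_j(\Xi_{0i},\dots,\Xi_{j-1,i})/\sqrt p.
$$

Let $q_1,\dots,q_j$ be the Gram–Schmidt orthonormalization of $\Phi_1,\dots,\Phi_j$, completed by a fixed rule in degenerate cases. Let $\Pi_j$ be the projection on their orthogonal complement. Decompose the current remainder along $q_j$ to obtain $(t_j,\eta_j)$, and set

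$$
\Xi_j=\eta_j+\sum_{l=1}^j(\bar x_l^T\theta_j+\zeta_{lj})q_l ,
$$

with fresh standard normal variables $\zeta_{lj}$. Put $H_1=H$ and

$$
x_j=W^Tq_j,\qquad\gamma_j=1+x_j^TH_jx_j,\qquad H_{j+1}=H_j-H_jx_jx_j^TH_j/\gamma_j .
$$

After step $j$, the remainder has covariance $\Pi_j(I+WH_{j+1}W^T)\Pi_j$. Given the labels and the past, $t_j^2\sim\gamma_j\chi^2_{n-j}$. Given also $t_j$,

$$
\Xi_j\sim N\Big(\frac{t_j}{\gamma_j}\Pi_jWH_jx_j+\sum_{l\le j}(\bar x_l^T\theta_j)q_l,\ \ I+\Pi_jWH_{j+1}W^T\Pi_j\Big).\tag{14}
$$

Let $V_*$ be the last remainder. The sufficient statistic is a function of $(t,\Xi,V_*)$, and by Step 3 it is the same function under both priors.

Define an *ideal law* of the labels and $(t,\Xi,V_*)$ as follows. The $t_j^2\sim\bar\gamma_j\chi^2_{n-j}$ are drawn independently, with $\bar\gamma_0=1$. Given the labels, the $\Xi_j\sim N(W\theta_j,I)$ are drawn independently. The conditional law of $V_*$ is unchanged. Under this law, the coordinates $(\sigma_i,\Xi_{0i},\dots,\Xi_{mi})$ are independent copies of $(\sigma,\xi)$.

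The total variation distance between the true and ideal laws is at most the sum, over the steps, of the ideal expectation of the distance between the two conditional laws. Under the ideal law, Chebyshev's inequality gives

$$
\Phi_l^T\Phi_j=\mathbf 1\{l=j\}+O_P(p^{-1/2}),\qquad W^T\Phi_j=\bar x_j+O_P(p^{-1/2}),
$$

where we used $\mathbb E[\phi_j^2\mid\sigma]\le C$. Hence $(x_j,\gamma_j,H_j)$ differs from $(\bar x_j,\bar\gamma_j,\bar H_j)$ by $O_P(p^{-1/2})$. The two laws of $t_j$ are therefore at distance $O_P(\sqrt{n/p})$.

We have $t_j=\sqrt{n\bar\gamma_j}+O_P(1)$ and

$$
W\theta_j=\Pi_jW\theta_j+\sum_{l\le j}(x_l^T\theta_j)q_l.
$$

So the mean in (14) is within $O_P(|\bar x_j|+\sqrt{n/p})=o_P(1)$ of $W\theta_j$. For $j=0$ we have similarly $|t_0\Gamma\beta-W\theta_0|=O_P(|\beta|+\epsilon)=o_P(1)$. Each covariance differs from $I$ by a matrix of bounded rank and norm $o_P(1)$. Thus the true and ideal laws are at distance $o(1)$.

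*Step 5: the remainder.* Work under the ideal law, and write $\Pi=\Pi_m$. We show that replacing the covariance of $V_*$ by $\Pi$ changes the law of $(t,\Xi,V_*)$ by $o(1)$.

Let $\bar w_i$ be the value of $\bar w$ at coordinate $i$. Let $\widetilde W$ have rows $(w(\sigma_i)-\bar w_i)^T/\sqrt p$, so that $\Pi W=\Pi\widetilde W$. Let $E$ be the event that $1/2\le N_\alpha/k_\alpha\le2$ for all $\alpha$, and

$$
\sum_j|x_j|^2\le\frac sp,\qquad \|(I-\Pi)\widetilde W\|^2\le\frac{\log n}p,\qquad \max_i|\bar w_i|\le1 .
$$

Then $\mathbb P(E)\to1$. The first inequality follows from (12) and Step 4. The second follows from $\mathbb E[(w-\bar w)\phi_j]=0$ and Chebyshev's inequality. The third follows from $|\bar w|\le C\sqrt{s/p}\,(1+|\xi|)^D$. On $E$ we have $H_{m+1}=H+O(s/p)$.

Let primes refer to a second copy of the labels, conditionally independent given $\Xi$, and put $R=W^T\Pi W'$. Multiply the likelihood ratio of $V_*$, relative to covariance $\Pi$, by $\mathbf 1_E$, and average over the labels given $\Xi$. The result has mean $\mathbb P(E)$. By the Gaussian integral formula, its second moment is

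$$
\mathbb E\big[\Delta^{-(n-m-1)/2}\mathbf 1_{E\cap E'}\big],\qquad \Delta=\det(I-H_{m+1}RH'_{m+1}R^T).\tag{15}
$$

It suffices to show that (15) is at most $1+o(1)$.

On $E\cap E'$ we have $R_{\alpha\alpha'}=p^{-1}\sum_iU_i+O((\log n)/p)$, where

$$
U_i=(w(\sigma_i)-\bar w_i)_\alpha\,(w(\sigma_i')-\bar w_i)_{\alpha'}\,\mathbf 1\{|\bar w_i|\le1\}.
$$

The $U_i$ are independent and bounded by $Cp/\sqrt{k_\alpha k_{\alpha'}}$. By (12), $|\mathbb EU_i|\le1/p$. Also $\mathbb EU_i^2\le C$, because $\mathbb E[w_\alpha^2\mid\xi]\le Ce^{2|\xi|}$. By Bernstein's inequality there is a random variable $\chi\ge1$ with $\mathbb P(\chi>u)\le Ce^{-cu}$ such that, on $E\cap E'$ and for all $\alpha,\alpha'$,

$$
|R_{\alpha\alpha'}|\le\sqrt{\chi/p}+\chi/\sqrt{k_\alpha k_{\alpha'}}.\tag{16}
$$

The identity $R=W^TW'-\sum_jx_jx_j'^T$ also gives

$$
|R_{\alpha\alpha'}|\le C\sqrt{(k_\alpha\wedge k_{\alpha'})/(k_\alpha\vee k_{\alpha'})}.
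$$

Combining this with (16), we get

$$
R_{\alpha\alpha'}^2\le C\chi/(k_\alpha\vee k_{\alpha'}).\tag{17}
$$

Let $r_1$, $r_2$ and $r_3$ be the largest $|R_{\alpha\alpha'}|$ with, respectively, two short indices, two long indices and at least one long index. Replacing $H_{m+1}$ and $H'_{m+1}$ by $H$ changes $\Delta$ by $O((s/p)\|R\|^2)$. After this replacement, $\Delta-1$ is a polynomial without constant term in the traces of $(HRHR^T)^j$, $j\ge1$.

Consider a monomial in one of these traces. An entry of $R$ with two short indices must stand between two entries of $H$ of order $h$, and each of these leads to a long index. If $j=1$, such a monomial is $O(h^2r_1r_2)$. In all other cases the monomial contains two entries of $R$ having a long index, and is $O(r_3^2)$. By (16) and (17), therefore,

$$
n|\Delta-1|\le Cn\Big(h^2r_1r_2+r_3^2+\frac sp\,r_1^2\Big)\le C\chi\Big(\frac{nh^2}{\sqrt{ps}}+\frac nk+\frac np\Big)=o(1)\,\chi .
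$$

On $E\cap E'$ we also have $\Delta\ge1/2$, since $\|R\|\le C$ and $\|H\|\to0$. So (15) is at most $\mathbb Ee^{o(1)\chi}=1+o(1)$.

After the changes made in Steps 4 and 5, the two priors differ only in the law of $\Xi$. This consists of $p$ independent copies of $\xi$, and (13) completes the proof. $\square$

**Remark 3.** If $1/\operatorname{Var}(Y')-1$ is taken midway between the two values of $\mathbb E|\beta|^2$, then $s_{12}^*$ has opposite signs under the two priors. So (1) is also the size at which the sign of an edge becomes recoverable. The priors contain many weaker edges, and we make no claim about classes in which every nonzero entry is large. They also satisfy $\|\Omega^*\|_{1\to1}\le M_p$. Hence (1) is the rate for concentration matrices with bounded spectrum and $l_1$ norm at most $M_p$, with no latent variables and unrestricted degree.

**Remark 4.** The proofs also apply to the noise variance in Gaussian linear regression. Suppose there are $s=n^{a+1/2}$ nonzero coefficients, and the joint covariance is unknown with bounded spectrum. In (8) the regression vector of $Y$ on $Z$ is proportional to $\beta$, and the noise variance is $1/(1+|\beta|^2)$. For the upper bound, best subset least squares satisfies (6) with $\rho=(s\log p)/n$ [Raskutti, Wainwright and Yu (2011)]. Up to a factor $n^{o(1)}$, the minimax rate is thus

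$$
\min\Big\{\frac sn,\ \frac{\sqrt p}n\Big(1+\frac{s^{3/2}}n\Big)\Big\}.
$$

With known design covariance the rate is $\min(s,\sqrt p)/n$ up to logarithms [Verzelen and Gassiat (2018)]. In the range $s\gg\sqrt p$, not knowing the covariance therefore changes the exponent exactly when $s$ exceeds $n^{2/3}$ by a power of $n$.

## 3. Concluding remarks and open questions

We have determined the minimax exponent for the entries of $S^*$ throughout the range (7). The linear factor $M_p$ is necessary exactly when $b\ge\min(1+2a,\,3/2-a)$.

Several questions remain. Our bounds match only up to a factor $n^{o(1)}$, and they leave open the case $p\asymp n$ with $M_p\gg n^{1/6}$. The program (2) is convex, but its last constraint is a sparse eigenvalue condition, and we do not know whether (3) can be attained in polynomial time. Finally, our least favorable $L^*$ has very small entries, but its eigenvectors are not bounded by a multiple of $p^{-1/2}$. We do not know whether that stronger form of incoherence, together with a degree of order $M_p\sqrt n$, would lower the rate for $M_p\gg n^{1/6}$.
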